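# INFORMATION FRONTIERS FOR SHARED NONLINEAR ENCODERS: TASK MISMATCH AND CONFUSABLE GAUSSIAN MODALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For Gaussian modalities with linear task filters, we bound the price of replacing separate encoders by one arbitrary nonlinear encoder. The price is the increase in the optimal information-bottleneck objective. The modalities are independent, or independent given a latent part of the target. When they have the same conditional law, we solve the problem exactly for any number of modalities and any filters: a noisy linear map is optimal among all shared encoders.

When the laws differ, the price is governed by a product. One factor is the mismatch between the optimal separate encoders. The other is the overlap $\omega$ of the input densities, which is twice the Bayes error of naming the modality. For uniformly conditioned covariances and bounded signal-to-noise ratio, every shared encoder pays at least a dimension-free constant times this product divided by $\log^2(e/\omega)$. For two modalities or equal means, and away from the thresholds at which a feature switches on, a softmax mixture of linear experts pays at most a constant times the product. With equal means and bounded target dimension, the logarithm disappears. A shared linear encoder pays for the mismatch without the factor $\omega$. The budget throughout is information, not rank or parameter count.

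## 1 INTRODUCTION

### 1.1 ONE NONLINEAR ENCODER FOR SEVERAL MODALITIES

A shared encoder must treat an input in the same way whichever modality produced it. Anonymous (2026) computed the resulting information loss for rank-limited linear maps, with closed forms for paired task filters of equal overlap. That analysis leaves out nonlinear encoders and gives only partial results for distinct covariances. Its comparison of tied and untied encoders also changes sign with the way parameters are counted.

These restrictions keep the underlying question open: *when does sharing lose information that no choice of encoder can recover, and how much?*

Rank cannot be the budget for this question, because one real coordinate can measurably store a whole vector. We charge for the mutual information between input and code (Tishby et al., 1999). This cost applies in the same way to linear, nonlinear, shared and separate encoders.

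Within the model of Section 2, a substantial price needs two conditions. The modalities must call for different features, and they must be hard to tell apart. Different input statistics, including different temporal structure, therefore make sharing cheaper. Only a nonlinear encoder can take full advantage of this.

### 1.2 MAIN CONTRIBUTIONS

1. **A product bound over all encoders.** Theorem 2 bounds the price of sharing from both sides by task mismatch times input overlap, under the conditions in Table 1. The lower bound has no additive error, so it stays informative when the overlap is exponentially small.
2. **An exact nonlinear frontier.** Theorem 1 shows that nonlinearity gains nothing when the modalities have the same conditional law. No pairing of the filters is needed. Corollary 1 gives a closed form for the paired equal-overlap model.
3. **A sharp temporal law.** For two independent stationary series with normalized, mismatched filters, the price decays in the window length at exactly the Chernoff exponent of the two spectra. The linear price is not exponentially small (Corollary 3).

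Table 1: Results and the conditions they need.

| Result | Statement | Conditions beyond model (1) |
|---|---|---|
| Linear encoders are optimal | Theorem 1(b) | Same conditional input law |
| Lower bound, up to $\log^2(e/\omega)$ | Theorem 2(a) | Bounds (2) |
| Lower bound with no logarithm | Theorem 2(b) | (2); equal means; constant depends on target dimension |
| Upper bound | Theorem 2(c) | (2); two modalities or equal means; matches (a), (b) away from activation thresholds |
| Linear encoders pay the full mismatch | Theorem 2(d) | (2) |

**Scope.** All statements concern known population laws. The decoder knows which code came from which modality, while the shared encoder sees only its input. We do not limit the encoder's parameters or computation.

**Related work.** Section 4 discusses information bottlenecks, identical encoders and entropy inequalities. Section 4.1 separates the borrowed steps from the new ones.

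## 2 THEORETICAL FOUNDATION

### 2.1 THE MODEL AND THE PRICE OF SHARING

Take $M\ge2$ modalities in $\mathbb R^d$. Let $Y_0\sim\mathcal N(0,I_q)$, $\zeta_m\sim\mathcal N(0,N_m)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_r)$ be independent, with $N_m\succ0$ and $\sigma>0$. Set

$$X_m=\mu_m+B_mY_0+\zeta_m,\qquad Y_1=\sum_mU_m^\top X_m+\varepsilon,\qquad Y=(Y_0,Y_1).\tag{1}$$

The matrices $B_m\in\mathbb R^{d\times q}$ and $U_m\in\mathbb R^{d\times r}$ are arbitrary. Either $q$ or $r$ may be zero, and the corresponding terms are then dropped. The case $q=0$ contains the common-target model of Anonymous (2026). The case $r=0$ is the Gaussian multi-view, or CEO, model.

Write $\Sigma_m=N_m+B_mB_m^\top$, and let $p_m$ be the density of $X_m\sim\mathcal N(\mu_m,\Sigma_m)$. Choose $\kappa\ge1$ with

$$\kappa^{-1}I\preceq N_m\preceq\Sigma_m\preceq\kappa I,\qquad\|U_m\|_{\rm op}^2\le\kappa\sigma^2.\tag{2}$$

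An *encoder* is any Markov kernel $Q$ from $\mathbb R^d$ to a standard Borel space. The codes $Z_m\sim Q_m(\cdot\mid X_m)$ use independent randomness. Put $X=(X_m)_m$ and $Z=(Z_m)_m$. For $\beta\in(0,1)$, the information gap and the objective are

$$\Delta=I(X;Y)-I(Z;Y),\qquad F=\Delta+\beta I(X;Z).$$

Let $F_{\rm sep}$ be the infimum of $F$ over all $Q_1,\dots,Q_M$, and let $F_{\rm sh}$ be the infimum subject to $Q_1=\dots=Q_M$. The **price of sharing** is

$$\Pi=F_{\rm sh}-F_{\rm sep}.$$

A *linear encoder* outputs $Wx+b+\xi$, where $\xi$ is standard Gaussian. Its *precision* is $J=W^\top W$. We write $\Pi_{\rm lin}$ for the price when the shared encoder must be linear.

Information is measured in nats. The symbol $G_\Theta$ denotes fresh $\mathcal N(0,\Theta)$ noise. Unless stated otherwise, the positive constants $c,C$ depend only on $(M,\kappa,\beta)$. In particular they do not depend on $d$, $q$, $r$ or the means.

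### 2.2 THE EXACT FRONTIER FOR IDENTICALLY DISTRIBUTED MODALITIES

Conditional independence gives $I(X;Z)=I(Y_0;Z)+\sum_mI(X_m;Z_m\mid Y_0)$. Hence

$$F=(1-\beta)h(Y_0\mid Z)+h(Y_1\mid Y_0,Z)-\beta\sum_mh(X_m\mid Y_0,Z_m)+F_0,\tag{3}$$

where $F_0$ does not depend on the encoders.

For linear encoders, $K_m=\operatorname{Cov}(X_m\mid Y_0,Z_m)=(N_m^{-1}+J_m)^{-1}$ ranges over $0\prec K_m\preceq N_m$. The objective then equals

$$g(K_1,\dots,K_M)=(1-\beta)h(G_{S_0})+h(G_{S_1})-\beta\sum_mh(G_{K_m})+F_0,$$

where

$$S_0=\Big[I+\sum_mB_m^\top N_m^{-1}(N_m-K_m)N_m^{-1}B_m\Big]^{-1},\qquad S_1=\sigma^2I+\sum_mU_m^\top K_mU_m.$$

Define

$$\Xi_m^0=(1-\beta)N_m^{-1}B_mS_0B_m^\top N_m^{-1},\qquad\Xi_m^1=U_mS_1^{-1}U_m^\top,\qquad\Lambda_m=\beta K_m^{-1}-\Xi_m^0-\Xi_m^1.$$

The gradient of $g$ in $K_m$ is $-\Lambda_m/2$.

We also need to measure how far a posterior is from a Gaussian of covariance $K$. Fix $\tau=1/(2M\kappa^2)$. For a random vector $X$ and a side variable $O$, put

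$$\bar h(t)=h(X+G_{tK}\mid O)-h(G_{(1+t)K}),\qquad\mathcal D_K(X\mid O)=(1+\tau)\bar h(\tau)-\bar h(0).\tag{4}$$

Abbreviate $\mathcal D_m=\mathcal D_{K_m}(X_m\mid Y_0,Z_m)$.

**Lemma 1** (Gaussian extremality with a remainder). *Let $0\prec K_m\preceq N_m$, and consider any encoders with $I(X;Z)<\infty$. Assume one of the following.*

*(i) For every $m$, $\Lambda_m\succeq0$ and $\Lambda_m(N_m-K_m)=0$.*

*(ii) The tuple $(\mu_m,B_m,N_m,K_m,Q_m)$ equals $(\mu,B,N,K,Q)$ for every $m$, and $\Lambda=\sum_m\Lambda_m$ satisfies $\Lambda\succeq0$ and $\Lambda(N-K)=0$.*

*Then*

$$F\ge g(K_1,\dots,K_M)+\beta\sum_m\mathcal D_m.$$

*Each $\mathcal D_m$ is nonnegative. It vanishes only if the law of $X_m$ given $(Y_0,Z_m)$ is almost surely Gaussian with covariance $K_m$.*

*Proof.* Appendices A and B.

**Theorem 1** (Exact frontiers over all encoders). *In model (1):*

*(a) $F_{\rm sep}=\min g(K_1,\dots,K_M)$ over $0\prec K_m\preceq N_m$. The minimizer is unique and is characterized by condition (i).*

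*(b) If $(\mu_m,B_m,N_m)=(\mu,B,N)$ for all $m$, then for arbitrary filters $U_m$,*

$$F_{\rm sh}=\min_{0\prec K\preceq N}g(K,\dots,K).$$

*The minimizer is unique and is characterized by $\Lambda\succeq0$ and $\Lambda(N-K)=0$. The linear encoder of precision $K^{-1}-N^{-1}$ is optimal among all shared encoders. Under every optimal shared encoder, $X_m$ given $(Y_0,Z_m)$ is Gaussian with covariance $K$.*

*Proof.* The function $g$ is continuous and tends to infinity as any $K_m$ becomes singular, so both minima are attained. At a minimizer in (b), moving in direction $-ww^\top$ gives $w^\top\Lambda w\ge0$. Moving in direction $N-K$ gives $\operatorname{tr}\Lambda(N-K)\le0$. Thus $\Lambda\succeq0$ and $\Lambda(N-K)=0$.

By Lemma 1, any $K$ with these two properties is optimal against all shared encoders. Every optimal encoder has $\mathcal D_m=0$, which determines its posterior covariance. Applying this to the linear encoder of a second minimizer proves uniqueness. Part (a) follows by the same argument in each $K_m$. □

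### 2.3 TASK MISMATCH TIMES INPUT OVERLAP

In this subsection, $K_m$ is the minimizer in Theorem 1(a) and $J_m=K_m^{-1}-N_m^{-1}$. The matrix $J_m$ records which features modality $m$ would encode if it had its own encoder, and how precisely. Define

$$\omega_{mn}=\int\min\{p_m,p_n\}\,dx,\qquad L_{mn}=\log(e/\omega_{mn}).$$

Under equal priors, $\omega_{mn}/2$ is the Bayes error of deciding whether one input came from modality $m$ or modality $n$.

**Theorem 2** (The price of sharing). *Assume (1) and (2).*

*(a) For arbitrary means,*

$$\Pi\ge c\sum_{m<n}\frac{\omega_{mn}}{L_{mn}^2}\,\|J_m-J_n\|_F^2.$$

*(b) If all means are equal,*

$$\Pi\ge c\sum_{m<n}\omega_{mn}\|J_m-J_n\|_{\rm op}^2\ge\frac{c}{2(q+r)}\sum_{m<n}\omega_{mn}\|J_m-J_n\|_F^2.$$

*(c) If $M=2$ or all means are equal,*

$$\Pi\le\frac\kappa2\sum_{m<n}\omega_{mn}\|J_m^{1/2}-J_n^{1/2}\|_F^2\le\frac{\kappa}{2j_0}\sum_{m<n}\omega_{mn}\|J_m-J_n\|_F^2,$$

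*where $j_0>0$ is any lower bound on the nonzero eigenvalues of all the $J_m$. For a suitable point $x_0$, the shared encoder*

$$Z=\sum_m\pi_m(x)\,J_m^{1/2}(x-x_0)+\xi,\qquad\pi_m=\frac{p_m}{\sum_np_n},\tag{5}$$

*satisfies this bound.*

*(d) For arbitrary means, $\Pi_{\rm lin}\ge c\sum_{m<n}\|J_m-J_n\|_F^2$.*

The number $j_0$ is small only when some feature is barely switched on. This is what we mean by being near an activation threshold.

The lower bound compares posteriors in a small Gaussian window. A nearly optimal encoder for modality $m$ must leave posterior covariance close to $(D^{-1}+J_m)^{-1}$ inside a window of covariance $D$. The posterior inside a given window depends only on the encoder. On windows that both modalities visit, it cannot be close to both prescribed values.

To state this precisely, let $\omega_{mn}(D)$ be the overlap of $\mathcal N(\mu_m,\Sigma_m-D)$ and $\mathcal N(\mu_n,\Sigma_n-D)$. Write $[A]_{\mathcal E}$ for the compression of a matrix $A$ to a subspace $\mathcal E$. Operators on $\mathcal E$ are extended by zero when they act on $\mathbb R^d$.

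**Lemma 2** (Common windows). *Let $D_0$ be a symmetric operator on a subspace $\mathcal E$, with spectrum in $[\kappa^{-1},\kappa]$, and let $0<\eta\le\tau$. Every shared encoder with $I(X;Z)<\infty$ satisfies*

$$\mathcal D_m+\mathcal D_n\ge c\,\eta^2\,\omega_{mn}(2\eta D_0)\,\big\|[J_m-J_n]_{\mathcal E}\big\|_F^2.$$

*For a linear encoder, the same bound holds without the overlap factor.*

*Proof.* Appendix C.

**Lemma 3** (Overlap after removing a window).

*(i) The probability density $\nu_{mn}=\min\{p_m,p_n\}/\omega_{mn}$ has covariance at most $\kappa I$.*

*(ii) If $\mu_m=\mu_n$, $|w|=1$ and $0<\eta\le1/(2\kappa)$, then $\omega_{mn}(\eta ww^\top)\ge e^{-\kappa^2}\omega_{mn}$.*

*(iii) There is $c_0=c_0(\kappa)>0$ such that $\omega_{mn}(\eta\Sigma_m)\ge\omega_{mn}/(2e^2)$ whenever $0<\eta\le c_0/L_{mn}$.*

*Proof.* Appendix D.

**Lemma 4** (Imitating the separate optimum). *Let $f_m(x)=J_m^{1/2}(x-x_0)$. If $f$ is square-integrable under every $p_m$, the shared encoder $f(x)+\xi$ satisfies*

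$$F-F_{\rm sep}\le\tfrac12\sum_m\mathbb E|f(X_m)-f_m(X_m)|^2.$$

*Proof.* Let $Z^0=(f_m(X_m)+\xi_m)_m$, and let $p^0$ be the Gaussian law of $(Y,Z^0)$. Consider the separate encoders $Z=Z^0+\psi$, where $\psi=(\psi_m(X_m))_m$ is square-integrable. Bounding entropies by cross-entropies gives

$$F_{\rm sep}\le F\le\bar F(\psi):=\mathbb E\big[-\log p^0(Y\mid Z)-\beta\log p^0(Z)\big]-h(Y\mid X)-\beta h(\xi_1,\dots,\xi_M),$$

with equality throughout at $\psi=0$.

The functional $\bar F$ is quadratic and is minimized at $0$, so its linear term vanishes. The Hessian of its integrand in $Z$ is

$$\operatorname{Cov}(Z^0\mid Y)^{-1}-(1-\beta)\operatorname{Cov}(Z^0)^{-1}.$$

This is at most $I$, because $\operatorname{Cov}(Z^0\mid Y)\succeq I$. Now take $\psi_m=f-f_m$. □

*Proof of Theorem 2.* We first bound the separate optimum. Assumption (2) gives $\|\Xi_m^0+\Xi_m^1\|_{\rm op}\le\kappa^3+\kappa$, and this matrix has rank at most $q+r$. Change coordinates so that $N_m=I$. By condition (i), $\Lambda_m$ annihilates every eigenvector of $K_m$ with eigenvalue $k<1$. Such a vector is therefore an eigenvector of $\Xi_m^0+\Xi_m^1$ with eigenvalue $\beta/k$. In the original coordinates, this yields

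$$cI\preceq K_m\preceq\kappa I,\qquad\|J_m\|_{\rm op}\le C,\qquad\operatorname{rank}J_m\le q+r.\tag{6}$$

These bounds are used in the proof of Lemma 2.

Encoders with $I(X;Z)=\infty$ have $F=\infty$. For every other shared encoder, Lemma 1(i) gives

$$F-F_{\rm sep}\ge\frac\beta{M-1}\sum_{m<n}(\mathcal D_m+\mathcal D_n).$$

We apply Lemma 2 to each pair.

- For (a), take $\mathcal E=\mathbb R^d$, $D_0=\Sigma_m$ and $\eta=\min\{\tau,c_0/2\}/L_{mn}$, and use Lemma 3(iii).
- For (b), let $w$ be a unit eigenvector of $J_m-J_n$ whose eigenvalue has the largest modulus. Take $\mathcal E=\mathbb Rw$, $D_0=ww^\top$ and $\eta=\tau$, and use Lemma 3(ii). The second inequality in (b) follows from the rank bound in (6).
- For (d), take $\mathcal E=\mathbb R^d$, $D_0=I$ and $\eta=\tau$.

For (c), the densities $\nu_{mn}$ have a common mean $x_0$. This is trivial for $M=2$, and follows from central symmetry when the means are equal. With $f=\sum_m\pi_mf_m$,

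$$\sum_mp_m|f-f_m|^2=\sum_{m<n}\frac{p_mp_n}{\sum_lp_l}|f_m-f_n|^2\le\sum_{m<n}\min\{p_m,p_n\}\,|f_m-f_n|^2.$$

Integrating and applying Lemmas 3(i) and 4 gives the first inequality.

For the second, $|\sqrt a-\sqrt b|^2\le|a-b|^2/j_0$ for $a,b\in\{0\}\cup[j_0,\infty)$. Apply this termwise in

$$\|\phi(J_m)-\phi(J_n)\|_F^2=\sum_{i,l}|\phi(a_i)-\phi(b_l)|^2\langle v_i,w_l\rangle^2,$$

where $(a_i,v_i)$ and $(b_l,w_l)$ are the eigenpairs of $J_m$ and $J_n$, and $\phi$ is the square root or the identity. □

**Remark 1** (Some logarithm is necessary in (a)). Take $d=r=1$, $q=0$, $\sigma=1$, $\beta=1/4$, $U_1=1$, $U_2=0$ and $X_{1,2}\sim\mathcal N(\pm a,1)$. Then $J_1=2$ and $J_2=0$ for every $a>0$. The density $\nu_{12}\propto e^{-a|x|-x^2/2}$ has variance at most $2/a^2$. The proof of (c) therefore gives $\Pi=O(\omega_{12}/L_{12})$ as $a\to\infty$.

## 3 CONSEQUENCES FOR THE COMMON-TARGET MODEL

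Throughout this section, $M=2$ and $q=0$, as in Anonymous (2026).

**Corollary 1** (Nonlinear frontier for paired filters). *Let $X_m\sim\mathcal N(0,I)$, $U_m^\top U_m=I_r$ and $U_1^\top U_2=sI_r$, with $0\le s<1$. Over all shared encoders with $I(X_m;Z_m)\le rR$, the minimum gap is $\frac r2\log(1+v/\sigma^2)$, where*

$$v=\begin{cases}1-s+(1+s)e^{-2R},&0\le R\le\operatorname{artanh}s,\\[2pt]2\sqrt{1-s^2}\,e^{-R},&R\ge\operatorname{artanh}s.\end{cases}$$

*Proof.* The matrix $U_1U_1^\top+U_2U_2^\top$ acts as $1\pm s$ on the range of $U_1\pm U_2$, and as zero elsewhere. For $0<\theta\le1+s$, let $K$ act as $k_\pm=\min\{1,\theta/(1\pm s)\}$ on these ranges and as the identity elsewhere. Then $S_1=(\sigma^2+v)I$, with $v=(1+s)k_++(1-s)k_-$.

Choose $2\beta=\theta/(\sigma^2+v)<1$. Then

$$\Lambda=\frac{\theta K^{-1}-U_1U_1^\top-U_2U_2^\top}{\sigma^2+v}$$

is positive semidefinite and annihilates $I-K$. By Theorem 1(b), no shared encoder of equal or smaller rate has a smaller gap. The rate $R=-\frac12\log(k_+k_-)$ takes every value in $[0,\infty)$, and eliminating $\theta$ gives the formula. □

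Separate encoders reach $v=2e^{-2R}$, so sharing asymptotically doubles the rate needed for a given small gap. The optimum treats all output coordinates equally at every rate. The pairing regime of the rank frontier thus has no counterpart under an information budget.

**Corollary 2** (Distinct input laws, unpaired filters). *Let each $\Sigma_m$ have spectrum in $[\kappa^{-1},\kappa]$, let $U_m^\top\Sigma_mU_m=I_r$, and let $\beta<1/(2+\sigma^2)$. Put $\mathfrak m=\|U_1U_1^\top-U_2U_2^\top\|_F^2$ and $\omega=\omega_{12}$. With constants depending only on $(\kappa,\beta,\sigma)$,*

$$\frac{c\,\mathfrak m\,\omega}{\log^2(e/\omega)}\le\Pi\le C\,\mathfrak m\,\omega,\qquad\Pi_{\rm lin}\ge c\,\mathfrak m.$$

*If the means are equal, then also $\Pi\ge c\,\mathfrak m\,\omega/r$.*

*Proof.* Put $k=\beta\sigma^2/(1-2\beta)\in(0,1)$ and $J_m=(k^{-1}-1)U_mU_m^\top$. Then

$$\Sigma_m-K_m=(1-k)\Sigma_mU_mU_m^\top\Sigma_m,\qquad S_1=(k/\beta)I,\qquad\Lambda_m=\beta(\Sigma_m^{-1}-U_mU_m^\top).$$

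Since $\Sigma_m^{1/2}U_mU_m^\top\Sigma_m^{1/2}$ is a projector, condition (i) holds. The nonzero eigenvalues of $J_m$ are at least $(k^{-1}-1)/\kappa$. Apply Theorem 2, with $\kappa$ enlarged to $\kappa\max\{1,\sigma^{-2}\}$. □

For example, take the filters of Corollary 1 with $s$ fixed, and add modality embeddings that separate the two means by $\lambda\sqrt{\log r}$. Then $\mathfrak m=2r(1-s^2)$ and $\omega=r^{-\lambda^2/8+o(1)}$, so $\Pi=r^{1-\lambda^2/8+o(1)}$. The total price passes from divergent to vanishing at separation $\sqrt{8\log r}$.

**Corollary 3** (Stationary histories). *In Corollary 2, fix $\kappa,\beta,\sigma$. Let $X_m$ be a length-$d$ window of a centered stationary Gaussian process with continuous spectral density $\varphi_m$ taking values in $[\kappa^{-1},\kappa]$, normalized to equal $1$ for unit white noise. If $\mathfrak m\ge e^{-o(d)}$, then*

$$\lim_{d\to\infty}-\frac1d\log\Pi=\max_{0\le\alpha\le1}\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{\alpha\varphi_1+(1-\alpha)\varphi_2}{\varphi_1^\alpha\varphi_2^{1-\alpha}},$$

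*whereas $\Pi_{\rm lin}\ge c\,\mathfrak m$.*

*Proof.* Since $\mathfrak m=O(d)$, it suffices to find the exponent of $\omega$. We use the standard tilting argument (Chernoff, 1952). Put

$$\chi_d(\alpha)=-\log\int p_1^{1-\alpha}p_2^\alpha=\tfrac12\log\frac{\det(\alpha\Sigma_1+(1-\alpha)\Sigma_2)}{(\det\Sigma_1)^\alpha(\det\Sigma_2)^{1-\alpha}}.$$

Let $\alpha$ maximize $\chi_d$. Under the Gaussian density proportional to $p_1^{1-\alpha}p_2^\alpha$, the variable $\ell=\log(p_2/p_1)$ has mean zero and variance $O(d)$. Jensen's inequality then gives

$$e^{-\chi_d(\alpha)}\ge\omega\ge e^{-\chi_d(\alpha)}\,\mathbb Ee^{-|\ell|}\ge e^{-\chi_d(\alpha)-O(\sqrt d)}.$$

Szegő's theorem states that $d^{-1}\log\det$ of the Toeplitz matrix of a positive continuous symbol $\varphi$ tends to $(2\pi)^{-1}\int\log\varphi$ (Gray, 2006). So $\chi_d/d$ converges pointwise to the displayed integral. These functions are uniformly Lipschitz in $\alpha$, so their maxima converge too. □

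The hypothesis on $\mathfrak m$ holds, for instance, when the target adds the latest standardized value of one series to the previous standardized value of the other.

## 4 RELATED WORK AND POSITIONING

**Shared encoders.** Anonymous (2026) introduced the common-target problem studied here. Sun et al. (2026) compare shared and dual linear projections for retrieval. Teotia et al. (2026) report degraded audio and video features when one encoder serves both without an alignment objective. The gate in (5) is a mixture of experts in the sense of Jacobs et al. (1991).

**Gaussian information bottlenecks.** Chechik et al. (2005) solve the problem for one encoder. Estella Aguerri & Zaidi (2021) treat separate encoders for conditionally independent Gaussian views. Stiles & Wornell (2026) prove Gaussian optimality when one code of one input serves several tasks.

**Identical encoders in source coding.** Chen & Berger (2008) study distributed block coding with identical encoders, and build a common encoder by combining separately designed ones. The idea that an encoder can first recognize its source belongs to that line of work and to universal coding. Their achievability criterion is asymptotic in the block length. Theorem 2 bounds the remaining price at finite dimension.

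**Entropy inequalities.** Lemma 1 uses the heat-flow method of Stam (1959), the matrix Fisher inequality of Zamir (1998), and a Fisher-information step from CEO converses (Ekrem & Ulukus, 2014). Controlling the log-Sobolev deficit by Hessians goes back to Bakry & Émery (1985). Its connection with posterior covariances under Gaussian localization appears in Eldan et al. (2020).

### 4.1 CLOSEST PRIOR THEOREMS: BORROWED AND NEW STEPS

Theorem 1(a) is the baseline. For $r=0$, its Gaussian optimality follows from the distributed bottleneck results above. For $q=0$, it is close to the Gaussian extremality theorem of Anantharam et al. (2022), in which each independent block has its own free law.

Theorem 1(b) forces those laws to agree although their filters differ. It also differs from the multitask problem of Stiles & Wornell (2026), because $M$ outputs of the same kernel enter a single conditional entropy. We handle the constraint through a matrix-valued entropy term that is common to all modalities, so that only the sum of their multipliers needs to be positive semidefinite.

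The main new step is Lemma 2. It chooses different noise covariances for different modalities so that their localized posteriors coincide exactly. This turns the remainder in Lemma 1 into a bound proportional to the overlap. We know of no earlier lower bound of this kind for arbitrary shared encoders.

## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

**Limitations.** For unbounded target dimension or unequal means, a factor of up to $\log^2(e/\omega)$ separates our bounds. Remark 1 shows that the general lower bound must lose at least one logarithm, and we have not determined the right power. The two measures of mismatch in Theorem 2(c) can differ near an activation threshold. The upper bound is not proved for three or more modalities with unequal means.

The results do not cover non-Gaussian inputs, dependence beyond (1), or learning from samples. Encoder (5) stores every expert, so a small price does not imply a saving in parameters.

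**Conclusion.** In the Gaussian model, nonlinearity helps a shared encoder to the extent that the input reveals its modality. For identically distributed modalities it gives no benefit, and the frontier is exact. Otherwise, under the conditions of Theorem 2, it reduces the cost of mismatched tasks by the Bayes error of modality identification, up to constants and the stated logarithm.

## A HEAT-FLOW PROPERTIES OF THE REMAINDER

Let $X\in\mathbb R^k$ have finite second moments, and let $h(X\mid O)$ be finite. For $\Theta\succ0$, let $H_\Theta$ be minus the Hessian of the log-density of $X+G_\Theta$ given $O$, evaluated at $X+G_\Theta$. Then $\mathcal I_\Theta=\mathbb EH_\Theta$ is the Fisher information matrix, averaged over $O$. We use four standard facts (see Stam, 1959; Payaró & Palomar, 2009).

- **(F1)** $H_\Theta=\Theta^{-1}-\Theta^{-1}\operatorname{Cov}(X\mid X+G_\Theta,O)\,\Theta^{-1}$.
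- **(F2)** Along a smooth path $\Theta(u)$, we have $\frac d{du}h(X+G_\Theta\mid O)=\frac12\operatorname{tr}(\dot\Theta\,\mathcal I_\Theta)$ and $\frac d{du}\mathcal I_\Theta=-\mathbb E[H_\Theta\dot\Theta H_\Theta]$.
- **(F3)** $(\mathbb E\operatorname{Cov}(X\mid O)+\Theta)^{-1}\preceq\mathcal I_\Theta\preceq\Theta^{-1}$. The first inequality is the Cramér–Rao bound.
- **(F4)** If $\tilde X\in\mathbb R^k$ has finite second moments and averaged Fisher information $\mathcal I$ given $O$, then $h(\tilde X\mid O)\ge h(G_V)-\frac12[\operatorname{tr}(V\mathcal I)-k]$ for every $V\succ0$. This is Stam's form of the log-Sobolev inequality.

The covariance in (F1) is also the conditional covariance of $G_\Theta$. The moments of $H_\Theta$ are therefore bounded in terms of $\Theta$ alone, which justifies averaging (F2) over $O$.

Fix $K\succ0$, put $V=K+\Theta$, and define

$$\delta(\Theta)=h(X+G_\Theta\mid O)-h(G_V)+\tfrac12[\operatorname{tr}(V\mathcal I_\Theta)-k].$$

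This is nonnegative by (F4). By (F2),

$$\begin{aligned}\frac{d\delta}{du}&=\tfrac12\,\mathbb E\operatorname{tr}\big[\dot\Theta\,(2H_\Theta-V^{-1}-H_\Theta VH_\Theta)\big]\\&=-\tfrac12\,\mathbb E\operatorname{tr}\big[\dot\Theta\,(H_\Theta-V^{-1})V(H_\Theta-V^{-1})\big].\end{aligned}\tag{7}$$

In particular, $\delta$ is nonincreasing in the positive semidefinite order.

Fact (F2) also gives $\frac d{dt}[(1+t)\bar h(t)]=\delta(tK)$. Adding independent noise cannot lower entropy, so $\liminf_{t\downarrow0}\bar h(t)\ge\bar h(0)$. Hence

$$\mathcal D_K(X\mid O)\ge\int_0^\tau\delta(tK)\,dt\ge0.\tag{8}$$

**Equality.** If $\mathcal D_K=0$, then $\delta(tK)=0$ on $(0,\tau)$. By (7), $H_{tK}=((1+t)K)^{-1}$ almost surely. Thus $X+G_{tK}$ is conditionally Gaussian with covariance $(1+t)K$. Dividing characteristic functions shows that $X$ is conditionally Gaussian with covariance $K$.

**Restriction to a subspace.** Split $X=(X',X'')$ along $\mathcal E\oplus\mathcal E^\perp$, and put $K'=([K^{-1}]_{\mathcal E})^{-1}$. Then

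$$\mathcal D_K(X\mid O)\ge\mathcal D_{K'}(X'\mid X'',O).\tag{9}$$

To see this, apply the shear $X'\mapsto X'-K_{12}K_{22}^{-1}X''$ to $X$ and transform $K$ accordingly. Neither side of (9) changes, and $K$ becomes $\operatorname{diag}(K',K_{22})$. The chain rule and further conditioning give

$$h(X+G_{tK}\mid O)\ge h(X''+G_{tK_{22}}\mid O)+h(X'+G_{tK'}\mid X'',O),$$

with equality at $t=0$. So the left side of (9) exceeds the right by at least $\mathcal D_{K_{22}}(X''\mid O)$, which is nonnegative.

## B PROOF OF GAUSSIAN EXTREMALITY WITH A REMAINDER

Put $O_m=(Y_0,Z_m)$ and $O=(Y_0,Z)$. Given $O$, the $X_m$ are independent, and $X_m$ has its conditional law given $O_m$. The entropies $h(X_m\mid O_m)$ are finite because $I(X;Z)<\infty$.

Let $\bar K_m=\mathbb E\operatorname{Cov}(X_m\mid O_m)\preceq N_m$. Let $\mathcal I_m(t)$ be the averaged Fisher information of $X_m+G_{tK_m}$ given $O_m$, and let $\bar h_m$ be the corresponding function in (4). Define

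$$\Gamma_m(t)=\frac{K_m}{1+t}-K_m\mathcal I_m(t)K_m,\qquad\bar\Gamma_m=(1+\tau)\int_\tau^\infty\Gamma_m(t)\,dt.$$

The integrand is $O(t^{-2})$ by (F3).

**Step 1: two properties of $\bar\Gamma_m$.** By (F2), $\bar h_m'(t)=-\frac12\operatorname{tr}(K_m^{-1}\Gamma_m(t))$. Since $\bar h_m(t)\to0$ as $t\to\infty$,

$$\tfrac12\operatorname{tr}(K_m^{-1}\bar\Gamma_m)=(1+\tau)\bar h_m(\tau).\tag{10}$$

Next use (F3) and the tangent bound for the matrix inverse at $(1+t)K_m$:

$$\mathcal I_m(t)\succeq(\bar K_m+tK_m)^{-1}\succeq\frac{K_m^{-1}}{1+t}-\frac{K_m^{-1}(\bar K_m-K_m)K_m^{-1}}{(1+t)^2}.$$

Thus $\Gamma_m(t)\preceq(\bar K_m-K_m)/(1+t)^2$, and integration gives

$$\bar\Gamma_m\preceq\bar K_m-K_m\preceq N_m-K_m.\tag{11}$$

**Step 2: the latent target.** By Fisher's identity, the score of $Y_0$ given $Z$ is

$$-Y_0+\sum_mB_m^\top N_m^{-1}\,\mathbb E[\zeta_m\mid O_m].$$

Given $Y_0$, the vectors $\mathbb E[\zeta_m\mid O_m]$ are independent and centered. Their second moments are $N_m-\bar K_m$. The averaged Fisher information of $Y_0$ given $Z$ is therefore

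$$S_0^{-1}-\sum_mB_m^\top N_m^{-1}(\bar K_m-K_m)N_m^{-1}B_m.$$

Apply (F4) with $V=S_0$, and then (11):

$$(1-\beta)\big[h(Y_0\mid Z)-h(G_{S_0})\big]\ge\tfrac12\sum_m\operatorname{tr}\big[\Xi_m^0(\bar K_m-K_m)\big]\ge\tfrac12\sum_m\operatorname{tr}(\Xi_m^0\bar\Gamma_m).\tag{12}$$

**Step 3: the additive target.** We move part of the target noise into the inputs. Put

$$\Phi=\sum_mU_m^\top K_mU_m,\qquad\tilde S=\frac{S_1}{1+\tau},\qquad\tilde N=\tilde S-\Phi=\frac{\sigma^2I-\tau\Phi}{1+\tau}.$$

By (2), $\Phi\preceq M\kappa^2\sigma^2I$, so $\tilde N\succ0$. For $t\ge\tau$, let

$$Y^t=\sum_mU_m^\top(X_m+G_{tK_m})+G_{(1+t)\tilde N}.$$

The total noise covariance in $Y^t$ is $\sigma^2I+(t-\tau)\tilde S$. Hence $(Y^\tau,O)$ has the law of $(Y_1,O)$.

Let $\rho_m$, $\rho_0$ and $\rho$ be the scores, given $O$, of $X_m+G_{tK_m}$, $G_{(1+t)\tilde N}$ and $Y^t$. Integration by parts gives $\mathbb E[\rho_m\mid Y^t,O]=U_m\rho$ and $\mathbb E[\rho_0\mid Y^t,O]=\rho$. Therefore

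$$\tilde S\rho=\mathbb E\Big[\sum_mU_m^\top K_m\rho_m+\tilde N\rho_0\;\Big|\;Y^t,O\Big].$$

The summands are independent and centered given $O$. With $\mathcal I_Y=\mathbb E\rho\rho^\top$, Jensen's inequality yields

$$\tilde S\,\mathcal I_Y\tilde S\preceq\sum_mU_m^\top K_m\mathcal I_m(t)K_mU_m+\frac{\tilde N}{1+t}=\frac{\tilde S}{1+t}-\sum_mU_m^\top\Gamma_m(t)U_m.$$

Take the trace against $\tilde S^{-1}$ and use (F2):

$$\frac d{dt}\big[h(Y^t\mid O)-h(G_{(1+t)\tilde S})\big]=\tfrac12\Big[\operatorname{tr}(\tilde S\,\mathcal I_Y)-\frac r{1+t}\Big]\le-\frac{1+\tau}2\sum_m\operatorname{tr}(\Xi_m^1\Gamma_m(t)).$$

The entropy difference on the left tends to zero as $t\to\infty$. Integrating from $\tau$ gives

$$h(Y_1\mid O)-h(G_{S_1})\ge\tfrac12\sum_m\operatorname{tr}(\Xi_m^1\bar\Gamma_m).\tag{13}$$

**Step 4: summation.** Insert (12) and (13) into (3). Using $\Xi_m^0+\Xi_m^1=\beta K_m^{-1}-\Lambda_m$ and (10),

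$$F-g\ge\tfrac12\sum_m\operatorname{tr}\big[(\beta K_m^{-1}-\Lambda_m)\bar\Gamma_m\big]-\beta\sum_m\bar h_m(0)=\beta\sum_m\mathcal D_m-\tfrac12\sum_m\operatorname{tr}(\Lambda_m\bar\Gamma_m).$$

Under (i), inequality (11) gives $\operatorname{tr}(\Lambda_m\bar\Gamma_m)\le\operatorname{tr}\Lambda_m(N_m-K_m)=0$ for each $m$.

Under (ii), the pairs $(X_m,O_m)$ all have the same law, so every $\bar\Gamma_m$ equals one matrix $\bar\Gamma$. The last sum is then $\operatorname{tr}(\Lambda\bar\Gamma)\le\operatorname{tr}\Lambda(N-K)=0$.

The remaining assertions of Lemma 1 were proved in Appendix A. □

## C PROOF OF THE COMMON-WINDOW LEMMA

Split $X_m=(X_m',X_m'')$ along $\mathcal E\oplus\mathcal E^\perp$. Put

$$P_m=[N_m^{-1}]_{\mathcal E},\qquad J_m'=[J_m]_{\mathcal E},\qquad K_m'=(P_m+J_m')^{-1}.$$

Then $P_m\preceq\kappa I$, and (6) gives $cI\preceq K_m'\preceq\kappa I$. Let $\delta_m$ be the function of Appendix A for the vector $X_m'$, the reference covariance $K_m'$ and the side variable $(X_m'',Y_0,Z_m)$. By (8) and (9),

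$$\mathcal D_m\ge\int_0^\tau\delta_m(tK_m')\,dt.$$

**Step 1: a separate noise path for each modality.** For $u\in[\eta,2\eta]$, set

$$D=uD_0,\qquad\Theta_m(u)=(D^{-1}-P_m)^{-1}.$$

Since $\eta\le1/(4\kappa^2)$, we have $D^{-1}\succeq2\kappa I$. Hence $\frac12D^{-1}\preceq\Theta_m^{-1}\preceq D^{-1}$.

For $t\le\eta/\kappa^2$, it follows that $tK_m'\preceq\eta D_0\preceq\Theta_m(\eta)$. Because $\delta_m$ is nonincreasing and nonnegative,

$$\mathcal D_m\ge\frac\eta{\kappa^2}\,\delta_m(\Theta_m(\eta))\ge\frac\eta{\kappa^2}\int_\eta^{2\eta}\Big(-\frac d{du}\delta_m(\Theta_m(u))\Big)du.\tag{14}$$

**Step 2: the derivative controls a posterior covariance.** Let $\mathcal G_m=(Y_0,X_m'',X_m'+G_{\Theta_m})$, and put

$$A_m=(D^{-1}+J_m')^{-1},\qquad E_m=\operatorname{Cov}(X_m'\mid\mathcal G_m,Z_m)-A_m,\qquad V=K_m'+\Theta_m.$$

Since $K_m'^{-1}+\Theta_m^{-1}=A_m^{-1}$, the Woodbury identity gives $V^{-1}=\Theta_m^{-1}-\Theta_m^{-1}A_m\Theta_m^{-1}$. By (F1),

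$$H_{\Theta_m}-V^{-1}=-\Theta_m^{-1}E_m\Theta_m^{-1}.$$

Also $\dot\Theta_m=u^{-2}\Theta_mD_0^{-1}\Theta_m$. Substituting into (7),

$$-\frac d{du}\delta_m(\Theta_m(u))=\frac1{2u^2}\,\mathbb E\operatorname{tr}\big[D_0^{-1}E_m\Theta_m^{-1}V\Theta_m^{-1}E_m\big]\ge\frac c{u^4}\,\mathbb E\|E_m\|_F^2.\tag{15}$$

The last step uses $D_0^{-1}\succeq\kappa^{-1}I$, $V\succeq cI$ and $\Theta_m^{-1}\succeq(2u\kappa)^{-1}I$.

**Step 3: the posterior in a window does not depend on the modality.** Given $(Y_0,X_m'')$, the vector $X_m'$ is Gaussian with precision $P_m$. Observing $X_m'+G_{\Theta_m}$ raises this precision to $D^{-1}$. With $T_m=\mathbb E[X_m\mid\mathcal G_m]$, we therefore have

$$X_m\mid\mathcal G_m\sim\mathcal N(T_m,D),\qquad T_m\sim\mathcal N(\mu_m,\Sigma_m-D).$$

For $y\in\mathbb R^d$, draw $\hat X\sim\mathcal N(y,D)$ and $\hat Z\sim Q(\cdot\mid\hat X)$. Let $\hat A_y$ be the random conditional covariance, given $\hat Z$, of the $\mathcal E$-component of $\hat X$. Because $Q$ is shared, the law of $\hat A_y$ does not involve $m$.

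Put $\Psi_m(y)=\mathbb E\|\hat A_y-A_m\|_F^2$. Then $\mathbb E\|E_m\|_F^2=\mathbb E\Psi_m(T_m)$. For every $y$,

$$\Psi_m(y)+\Psi_n(y)\ge\tfrac12\|A_m-A_n\|_F^2=\tfrac12\|A_m(J_n'-J_m')A_n\|_F^2\ge cu^4\|J_m'-J_n'\|_F^2,$$

since $A_m,A_n\succeq cuI$ by (6). Integrate this against the minimum of the densities of $T_m$ and $T_n$:

$$\mathbb E\|E_m\|_F^2+\mathbb E\|E_n\|_F^2\ge cu^4\,\omega_{mn}(uD_0)\,\|J_m'-J_n'\|_F^2.\tag{16}$$

Adding the same independent noise to two laws cannot decrease their overlap, so $\omega_{mn}(uD_0)\ge\omega_{mn}(2\eta D_0)$. Combining (14), (15) and (16) proves the lemma.

For a linear encoder, $\hat A_y$ is a fixed matrix that does not depend on $y$. Then $\Psi_m$ and $\Psi_n$ are constant, and (16) holds without the overlap factor. □

## D PROOF OF THE OVERLAP ESTIMATES

Write $\omega$, $L$ and $\nu$ for $\omega_{mn}$, $L_{mn}$ and $\nu_{mn}$.

**Part (i).** The function $-\log\nu(x)-|x|^2/(2\kappa)$ is a maximum of two convex functions, and so is convex. Every density with this property has covariance at most $\kappa I$ (Brascamp & Lieb, 1976).

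**Part (ii).** Translate the common mean to zero, so that $\nu$ is centered. For $l\in\{m,n\}$, we have $\eta\,w^\top\Sigma_l^{-1}w\le\frac12$. By the Sherman–Morrison formula, the density of $\mathcal N(0,\Sigma_l-\eta ww^\top)$ is at least

$$p_l(x)\exp\{-\eta(w^\top\Sigma_l^{-1}x)^2\}.$$

Jensen's inequality and part (i) give

$$\omega_{mn}(\eta ww^\top)\ge\omega\exp\Big\{-\eta\sum_{l\in\{m,n\}}\mathbb E_\nu(w^\top\Sigma_l^{-1}x)^2\Big\}\ge\omega e^{-2\eta\kappa^3}\ge\omega e^{-\kappa^2}.$$

**Part (iii).** Overlap is invariant under invertible affine maps. We may therefore take the two laws to be $\mathbb P=\mathcal N(0,I)$ and $\mathbb Q=\mathcal N(a,\operatorname{diag}b)$, with $b_i\in[\kappa^{-2},\kappa^2]$. From

$$\omega\le\int\sqrt{p_mp_n}=\exp\Big\{-\sum_i\Big[\frac{a_i^2}{4(1+b_i)}+\frac12\log\frac{1+b_i}{2\sqrt{b_i}}\Big]\Big\}$$

we obtain

$$\sum_i\big[a_i^2+(b_i-1)^2\big]\le CL.\tag{17}$$

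Here and below, $C$ depends only on $\kappa$.

Subtract $\eta I$ from both covariances and rescale by $(1-\eta)^{-1/2}$. This shows that $\omega_{mn}(\eta\Sigma_m)$ is the overlap of $\mathbb P$ and $\mathbb Q'=\mathcal N(a',\operatorname{diag}b')$, where

$$a'=\frac a{\sqrt{1-\eta}},\qquad b_i'-1=\frac{b_i-1}{1-\eta}.$$

For $\eta\le\frac12$, we have $|a_i'-a_i|\le2\eta|a_i|$ and $|b_i'-b_i|\le2\eta|b_i-1|$.

Put $\alpha=1+L\le2L$ and $x_i=b_i'/b_i-1$. If $\eta\le c_0/L$ with $c_0$ small, then $|\alpha x_i|\le\frac12$. A Gaussian integral gives

$$\log\int\Big(\frac{d\mathbb Q}{d\mathbb Q'}\Big)^\alpha d\mathbb Q'=\sum_i\Big[\frac{\alpha(\alpha-1)(a_i'-a_i)^2}{2b_i(1+\alpha x_i)}+\frac{\alpha\log(1+x_i)-\log(1+\alpha x_i)}2\Big].$$

The second numerator is at most $\alpha^2x_i^2$. By (17), the whole sum is at most $C\alpha^2\eta^2L$. This is at most $L$ once $c_0$ is small enough. Hölder's inequality now yields, for every event $\mathcal A$,

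$$\mathbb Q'(\mathcal A)\ge e^{-1}\,\mathbb Q(\mathcal A)^{1+1/L}.$$

Finally, $\omega=\min_{\mathcal A}[\mathbb P(\mathcal A^c)+\mathbb Q(\mathcal A)]$. For each $\mathcal A$, therefore, either $\mathbb P(\mathcal A^c)\ge\omega/2$ or $\mathbb Q(\mathcal A)\ge\omega/2\ge e^{-L}$. In the second case, $\mathbb Q'(\mathcal A)\ge\omega/(2e^2)$. In both cases,

$$\mathbb P(\mathcal A^c)+\mathbb Q'(\mathcal A)\ge\frac{\omega}{2e^2}.$$

Minimizing over $\mathcal A$ completes the proof. □
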